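# Exact Error Bounds for Transfer via Soft Homomorphisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A soft homomorphism maps each state of a target Markov Decision Process (MDP) to a distribution over the states of a solved source MDP, so that the source's value function can be reused. Sorg and Singh bounded the resulting error by the distance of the mapping from determinism. We determine the worst-case error exactly. The result holds for every restriction on the weights and optimal actions that a single target state may mix, for every number of actions, and for mappings that satisfy the homomorphism constraints only approximately. The answer is given by a fixed-point equation for a convex function of one variable, which we solve in closed form for Sorg and Singh's measure of softness. We also give a voting policy that is minimax optimal among deterministic transfer rules, and we show that the usual greedy policy is not.

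**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning

**General Terms**

Theory

**Keywords**

transfer learning, Markov decision process, soft homomorphism, tight bounds

## 1. INTRODUCTION

An agent that reuses an old solution in a new task needs to know how far that solution can be trusted. If an MDP homomorphism [10] maps the new *target* task onto the old *source* task, optimal values carry over unchanged. Such exact matches are rare. Sorg and Singh [15] therefore allowed a target state to map to a distribution over source states, and they bounded the error of the value function *lifted* through this soft mapping.

Suppose that rewards lie in $[0,1]$, that $H=1/(1-\gamma)$, and that every target state puts weight at least $1-\delta$ on one source state. Sorg and Singh's theorem then bounds the error by $\delta H^2$. Barreto, Precup and Pineau [2, Proposition 1] extended this to stochastic factorizations with reward error $\eta$ and total variation error $\epsilon$, obtaining $\eta H+(\gamma\epsilon+\delta)H^2$. For partially observable problems, Tan and Xu [16] bound the corresponding error by $\gamma H$ times a Jensen gap, which here gives $\gamma\delta H^2$. Once $\delta\ge 1-\gamma$, none of these expressions improves on the trivial bound. Lobel and Parr [9] found a tight bound for the effect of $\eta$ and $\epsilon$, but their result does not cover soft mappings.

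This paper makes three contributions. First, we find the exact worst-case lifting error, in both directions, under an arbitrary measure of softness and arbitrary $\eta$ and $\epsilon$ (Theorem 1). Second, we evaluate it in closed form. For an exact soft homomorphism with $k\ge2$ actions and $\delta\le1/2$, the worst case is

$$\gamma\delta\,\frac{H-\delta k/(k-\gamma)}{(1-\gamma)(1-\delta)+\gamma\delta}.$$

Theorem 2 covers all $\delta$, and Theorem 3 adds Sorg and Singh's instance-dependent constant. Third, we compute the worst-case loss of the greedy lifted policy (Theorem 4) and give a policy with a strictly smaller, minimax optimal loss (Theorem 5).

### 1.1 Background on Soft Homomorphisms

The target $M=\langle S,A,T,R,\gamma\rangle$ and the source $M'=\langle X,A,T',R',\gamma\rangle$ are finite MDPs with rewards in $[0,1]$, $0<\gamma<1$ and $k=|A|$. Note that $1+\gamma H=H$. The optimal value functions are $Q^*,V^*$ in the target and $Q',V'$ in the source. We fix an optimal source policy $\pi':X\to A$, and we write $t_+=\max\{t,0\}$.

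*Definition 1.* Let $\eta,\epsilon\in[0,1]$. A family $f=(f_s)_{s\in S}$ of distributions on $X$ is an *$(\eta,\epsilon)$-soft homomorphism* if, for all $s$ and $a$,

$$\Big|R(s,a)-\sum_x f_s(x)R'(x,a)\Big|\le\eta, \tag{1}$$

$$\frac12\sum_{x'}\Big|\sum_{s'}T(s,a,s')f_{s'}(x')-\sum_x f_s(x)T'(x,a,x')\Big|\le\epsilon. \tag{2}$$

It is *exact* if $\eta=\epsilon=0$.

The *lifted Q-function* is $\hat Q(s,a)=\sum_x f_s(x)Q'(x,a)$, and the *lifted policy* $\hat\pi$ is greedy for $\hat Q$.

Let $Q'_n$ be the value iterates of the source, starting from $Q'_{-1}=0$. Let $Q_n^+(s)$ and $Q_n^-(s)$ be the largest and smallest $Q'_n(x,a)$ over all $a$ and all $x$ with $f_s(x)>0$. For exact $f$, Theorem 1 of [15] states that

$$0\le\hat Q-Q^*\le HK,\qquad K=\sup_{s,n}\big(1-\max_x f_s(x)\big)\big(Q_n^+(s)-Q_n^-(s)\big). \tag{3}$$

If $\max_x f_s(x)\ge1-\delta$ for all $s$, then $K\le\delta H$.

## 2. WORST-CASE LIFTING ERROR

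Softness can be measured by the largest weight of $f_s$, by its entropy, by the size of its support, or by how much its source states disagree about the best action. We treat all such measures together.

### 2.1 Softness Constraints

*Definition 2.* A *profile* is a finite unordered list of entries $(p_i,a_i)$, with positive weights $p_i$ summing to 1 and labels $a_i\in A$. The profile of a target state $s$ lists $(f_s(x),\pi'(x))$ for the $x$ with $f_s(x)>0$. Let $\mathcal P$ be any nonempty set of profiles. An *instance of class $\mathcal P$* consists of $M$, $M'$, $\pi'$ and an $(\eta,\epsilon)$-soft homomorphism whose profiles all lie in $\mathcal P$.

A *marked profile* $P$ is a member of $\mathcal P$ in which each entry is declared *live* or *dead*. Let $m(P)$ be the total live weight. Let $\sigma^+(P)$ be the largest total weight of live entries that share one label, and let $\sigma^-(P)=m(P)$.

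In the worst case, live entries will be source states of value $H$ and dead entries will be source states of value 0. An action kills every live entry that has a different label, so $\sigma^+$ is the most weight that can survive a step.

For a bounded function $\phi$ on $[0,1]$, define

$$\phi^\circ(\sigma)=(\sigma-\eta)_++\gamma\,\phi\big((\sigma-\epsilon)_+\big),$$

$$(B^\pm\phi)(u)=\inf\Big\{\mathbb E_{P\sim\mu}\,\phi^\circ(\sigma^\pm(P))\ :\ \mathbb E_{P\sim\mu}\,m(P)=u\Big\}. \tag{4}$$

Here $\mu$ ranges over finitely supported distributions on marked profiles. Every $u\in[0,1]$ is feasible, because $m=0$ and $m=1$ both occur. We omit the sign when a statement holds for both signs.

LEMMA 1. *The operator $B$ has a unique bounded fixed point $\Phi$, and $B^n\phi\to\Phi$ uniformly for every bounded $\phi$. Both $\Phi$ and $\Psi=\Phi^\circ$ are convex, nondecreasing, $H$-Lipschitz and zero at $0$.*

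PROOF. The operator $B$ is a $\gamma$-contraction in the supremum norm, which gives the first claim. The functions with the four listed properties form a nonempty closed set. If $\phi$ is in this set, so is $\phi^\circ$, because $1+\gamma H=H$. It remains to show that $B\phi$ is in the set.

The function $B\phi$ is convex, since distributions $\mu$ can be mixed. It is nonnegative and zero at 0, so it is nondecreasing. Making all entries of $P$ live raises $\sigma(P)$ by at most $1-m(P)$. Doing this throughout the support of $\mu$ gives

$$(B\phi)(1)\le(B\phi)(u)+H(1-u).$$

By convexity, the slope of $B\phi$ between $u$ and $u'>u$ is at most its slope between $u$ and 1. It is therefore at most $H$. □

The two error constants are

$$E^+=H-\Psi^+(1),\qquad E^-=H-\Psi^-(1). \tag{5}$$

Taking $\mu$ to be a point mass in (4) shows that every marked profile satisfies

$$\Psi(\sigma(P))\ge\Phi(m(P)). \tag{6}$$

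### 2.2 Error Bounds

We now show that $-E^-\le\hat Q-Q^*\le E^+$. Lemmas 3 and 4 prove the two inequalities, and Lemma 5 shows that neither can be improved.

The difficulty is that a general source has values throughout $[0,H]$, while (4) describes only the values 0 and $H$. We call a source state live when its value exceeds a threshold $w$, and we let the threshold move from step to step. For $w\in[0,H]$, put

$$c(w)=\max_{u\in[0,1]}\{(H-w)u-\Phi(u)\}.$$

For $\sigma\in[0,1]$, define $\omega(\sigma)\in[0,H]$ as follows. If $\sigma\le\epsilon$, let $\omega(\sigma)=H$. Otherwise let $H-\omega(\sigma)$ be the left derivative of $\Phi$ at $\sigma-\epsilon$. In the first case $c(\omega(\sigma))=0$. In the second, the maximum defining $c(\omega(\sigma))$ is attained at $u=\sigma-\epsilon$. In both cases,

$$(H-\omega(\sigma))(\sigma-\epsilon)-c(\omega(\sigma))=\Phi\big((\sigma-\epsilon)_+\big). \tag{7}$$

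LEMMA 2. *Let $f$ be an $(\eta,\epsilon)$-soft homomorphism and let $v:X\to[0,H]$. Define*

$$q(x,a)=R'(x,a)+\gamma\sum_{x'}T'(x,a,x')v(x'),\qquad L(s,w)=\sum_x f_s(x)(v(x)-w)_+-c(w).$$

*(a) If $I=\{x:v(x)>w\}$, then*

$$L(s,w)\le\Phi(f_s(I))-\sum_{x\in I}f_s(x)(H-v(x)).$$

*(b) For any $J\subseteq X$ and $a\in A$, with $\sigma=f_s(J)$,*

$$R(s,a)+\gamma\sum_{s'}T(s,a,s')L(s',\omega(\sigma))\ge\Psi(\sigma)-\sum_{x\in J}f_s(x)(H-q(x,a)).$$

PROOF. For (a), write

$$L(s,w)=(H-w)f_s(I)-c(w)-\sum_{x\in I}f_s(x)(H-v(x))$$

and use the definition of $c$.

For (b), condition (1) and the nonnegativity of rewards give

$$R(s,a)\ge(\sigma-\eta)_+-\sum_{x\in J}f_s(x)(1-R'(x,a)). \tag{8}$$

Let $w=\omega(\sigma)$ and $\bar v(x)=\sum_{x'}T'(x,a,x')v(x')$. The function $(v-w)_+$ takes values in $[0,H-w]$. Hence (2) gives the first line below:

$$\begin{aligned}
\sum_{s'}T(s,a,s')L(s',w)
&\ge\sum_x f_s(x)\sum_{x'}T'(x,a,x')(v(x')-w)_+-\epsilon(H-w)-c(w)\\
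&\ge\sum_{x\in J}f_s(x)(\bar v(x)-w)-\epsilon(H-w)-c(w)\\
&=\Phi\big((\sigma-\epsilon)_+\big)-\sum_{x\in J}f_s(x)(H-\bar v(x)).
\end{aligned}$$

The last line uses (7). Multiply by $\gamma$ and add (8). Since $1-R'(x,a)+\gamma(H-\bar v(x))=H-q(x,a)$, this proves (b). □

The lemma suggests a policy for the target that keeps the threshold as its only memory.

*Definition 3.* *Threshold voting* acts as follows in state $s$ with threshold $w$. Every source state $x$ with $V'(x)>w$ casts a vote of weight $f_s(x)$ for $\pi'(x)$. The agent takes an action with the largest total vote $\sigma$, breaking ties in a fixed order. It then sets its threshold to $\omega^+(\sigma)$.

LEMMA 3. *In an instance of class $\mathcal P$, suppose the agent takes action $a$ in state $s$ and then follows threshold voting from the threshold $\omega^+(1)$. Its expected return is at least $\hat Q(s,a)-E^+$.*

PROOF. Use the sign $+$ and take $v=V'$ in Lemma 2, so that $q=Q'$. Let $W(s,w)$ be the expected return of threshold voting from $(s,w)$. Let $d=\sup_{s,w}(L(s,w)-W(s,w))$, which is finite.

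Fix $(s,w)$. Let $I=\{x:V'(x)>w\}$, let $b$ be the winning action, and let $J=\{x\in I:\pi'(x)=b\}$. Marking the entries in $I$ live gives a marked profile with $m=f_s(I)$ and $\sigma^+=f_s(J)$. On $J$ we have $Q'(x,b)=V'(x)$. Therefore

$$\begin{aligned}
W(s,w)&=R(s,b)+\gamma\sum_{s'}T(s,b,s')\,W\big(s',\omega(f_s(J))\big)\\
&\ge\Psi(f_s(J))-\sum_{x\in J}f_s(x)(H-V'(x))-\gamma d\\
&\ge\Phi(f_s(I))-\sum_{x\in I}f_s(x)(H-V'(x))-\gamma d\\
&\ge L(s,w)-\gamma d.
\end{aligned}$$

The three inequalities use Lemma 2(b), then (6) with $J\subseteq I$, then Lemma 2(a). It follows that $d\le\gamma d$, so $W\ge L$.

Now apply Lemma 2(b) to the first action $a$, with $J=X$. The return is at least $\Psi(1)-H+\hat Q(s,a)$. □

LEMMA 4. *In an instance of class $\mathcal P$, $Q^*(s,a)\le\hat Q(s,a)+E^-$ for all $s$ and $a$.*

PROOF. Use the sign $-$. Definition 1 still holds with the rewards $1-R$ and $1-R'$. Apply Lemma 2 to these rewards with $v=H-V'$, so that $q(x,a)=H-Q'(x,a)\ge v(x)$. Put $W=H-V^*$ and $d=\sup_{s,w}(L(s,w)-W(s))$. For every $a$,

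$$H-Q^*(s,a)=1-R(s,a)+\gamma\sum_{s'}T(s,a,s')W(s'). \tag{9}$$

Fix $(s,w)$, let $I=\{x:v(x)>w\}$, and take $a$ to be optimal at $s$. By (9) and Lemma 2(b) with $J=I$,

$$W(s)\ge\Psi(f_s(I))-\sum_{x\in I}f_s(x)(H-v(x))-\gamma d.$$

Since $\sigma^-=m$, inequality (6) and Lemma 2(a) show that the right side is at least $L(s,w)-\gamma d$. Hence $d\le0$.

For arbitrary $a$, equation (9) and Lemma 2(b) with $J=X$ now give $H-Q^*(s,a)\ge\Psi(1)-\hat Q(s,a)$. □

LEMMA 5. *For every $\zeta>0$ there is an instance of class $\mathcal P$ with a state $s_0$, entered by no transition, such that for all $a$,*

$$\hat Q(s_0,a)=H,\qquad Q^*(s_0,a)\le H-E^++\zeta.$$

*There is another instance of class $\mathcal P$ with $\hat Q(s_0,a)=0$ and $Q^*(s_0,a)\ge E^--\zeta$.*

PROOF. Fix a sign, and choose $\tau>0$ and $N\ge1$ with $H\tau+\gamma^NH\le\zeta$. For each $u$, choose a distribution $\mu_u$ that is feasible in (4) and satisfies $\mathbb E_{\mu_u}\Psi(\sigma(P))\le\Phi(u)+\tau$. Let $P_1$ and $P_0$ be the all-live and all-dead markings of some profile in $\mathcal P$.

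*The target.* States are pairs $(P,t)$ of a marked profile and a level $0\le t\le N+1$. Put $s_0=(P_1,0)$. A dead entry *accepts* no action, and a live entry accepts its label. At $s_0$, and at every state when the sign is $-$, a live entry accepts all actions. Let $\sigma(s,a)$ be the weight of the entries of $s$ that accept $a$, and set

$$R(s,a)=(\sigma(s,a)-\eta)_+,\qquad u(s,a)=(\sigma(s,a)-\epsilon)_+.$$

From level $t<N$, action $a$ leads to $(P,t+1)$ with $P\sim\mu_{u(s,a)}$. From levels $N$ and $N+1$, it leads to $(P_1,N+1)$ with probability $u(s,a)$ and to $(P_0,N+1)$ otherwise. Let $S$ consist of these two states, $s_0$, and the states reachable from $s_0$. This set is finite.

*The source.* Create one source state for each entry of each target state, and let $f_s$ give the entries of $s$ their weights. The distribution $\sum_{s'}T(s,a,s')f_{s'}$ has live mass $u=u(s,a)$. Write it as $u\nu_1+(1-u)\nu_0$, where $\nu_1$ is a distribution on live states and $\nu_0$ is a distribution on dead states. At an entry of $s$ that accepts $a$, action $a$ pays 1 and moves according to $\nu_1$. At the other entries of $s$, it pays 0 and moves according to $\nu_0$.

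The left side of (1) equals $\min\{\sigma(s,a),\eta\}$, and the left side of (2) equals $\min\{\sigma(s,a),\epsilon\}$. Live states have value $H$ and dead states have value 0, and the labels form an optimal policy $\pi'$. So this is an instance of class $\mathcal P$, and $\hat Q(s_0,a)=H$.

*The target's values.* For $1\le t\le N$, let $e_t$ be the maximum of $V^*(P,t)-\Psi(\sigma(P))$ over level $t$. Then $e_N\le H$. For a state $s$ at level $t<N$, the choice of $\mu_u$ gives

$$Q^*(s,a)\le R(s,a)+\gamma\big(\Phi(u(s,a))+\tau+e_{t+1}\big)=\Psi(\sigma(s,a))+\gamma(\tau+e_{t+1}).$$

If $s=(P,t)$ with $t\ge1$, then $\sigma(s,a)\le\sigma(P)$, so $e_t\le\gamma(\tau+e_{t+1})$. Unrolling this recursion yields

$$Q^*(s_0,a)\le\Psi(1)+H\tau+\gamma^NH\le H-E+\zeta.$$

With the sign $+$, this is the first claim. With the sign $-$, we can choose $\nu_0$ and $\nu_1$ so that neither MDP depends on the action. Replacing every reward $r$ by $1-r$ then preserves the class and replaces every value $V$ by $H-V$. This gives the second claim. □

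The main theorem collects these lemmas.

THEOREM 1. *Fix $A$, $\gamma$, $\eta$, $\epsilon$ and a nonempty set $\mathcal P$ of profiles, and define $E^\pm$ by (5). In every instance of class $\mathcal P$, for all $s$ and $a$,*

$$Q^*(s,a)-E^-\le\hat Q(s,a)\le Q^*(s,a)+E^+.$$

*Neither $E^-$ nor $E^+$ can be replaced by a smaller number.*

PROOF. The return in Lemma 3 is at most $Q^*(s,a)$, which gives the right inequality. Lemma 4 gives the left one. Lemma 5 shows that both constants are optimal. □

For exact homomorphisms, $B^-$ fixes the function $u\mapsto Hu$. Thus $E^-=0$, and we recover the inequality $Q^*\le\hat Q$ of (3).

### 2.3 Closed Forms

Let $\mathcal P_\delta$, for $0\le\delta<1$, be the set of profiles with an entry of weight at least $1-\delta$. This is the measure of softness used in [15]. We need three facts.

* **(F1)** Every marked profile of $\mathcal P_\delta$ has $\sigma^\pm\ge m/k$. It also has $m\le\delta$ if the heavy entry is dead, and $\sigma^\pm\ge1-\delta$ if the heavy entry is live.
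* **(F2)** If $k\ge2$ and $\delta\le1-1/k$, the pairs $(m,\sigma^+)=(0,0)$, $(\delta,\delta/k)$ and $(1,1-\delta)$ all occur. For the second, take a dead entry of weight $1-\delta$ and spread live weight $\delta$ evenly over all labels. For the third, take a live entry of weight $1-\delta$ and spread live weight $\delta$ evenly over the other labels.
* **(F3)** For any class, if $\psi$ is convex and $\phi^\circ(\sigma(P))\ge\psi(m(P))$ for all $P$, then $B\phi\ge\psi$. This is Jensen's inequality.

THEOREM 2. *Let $k\ge2$ and $D=(1-\gamma)(1-\delta)+\gamma\delta$. Every exact instance of class $\mathcal P_\delta$ satisfies $0\le\hat Q-Q^*\le E^+$, where*

$$E^+=\begin{cases}
\dfrac{\gamma\delta}{D}\Big(H-\dfrac{\delta k}{k-\gamma}\Big), & 0\le\delta\le\frac12,\\[2ex]
\gamma\Big(H-\dfrac{(1-\delta)k}{k-\gamma}\Big), & \frac12\le\delta\le1-\frac1k,\\[2ex]
\gamma\Big(H-\dfrac1{k-\gamma}\Big), & 1-\frac1k\le\delta<1.
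\end{cases} \tag{10}$$

*This bound is the best possible for every $\delta$, $\gamma$ and $k$.*

PROOF. Use the sign $+$. Here $\phi^\circ(\sigma)=\sigma+\gamma\phi(\sigma)$ and $E^+=\gamma(H-\Phi(1))$, so by Theorem 1 it suffices to find $\Phi(1)$. Let $z=1/(k-\gamma)$, which satisfies $1+\gamma z=kz$.

If $\delta=0$, then $\Phi(u)=Hu$.

If $\delta\ge1-1/k$, take $\phi(u)=zu$. Then $\phi^\circ(\sigma)=kz\sigma\ge zm$, with equality at the pairs $(0,0)$ and $(1,1/k)$, both of which occur. So $B\phi=\phi$ and $\Phi(1)=z$.

Now let $0<\delta<1-1/k$. For $y\ge z$, let $\phi_y$ interpolate linearly through $(0,0)$, $(\delta,\delta z)$ and $(1,y)$. This function is convex and nondecreasing, and $\phi_y(u)\ge zu$. Put

$$y'=\phi_y^\circ(1-\delta)\ge kz(1-\delta)\ge z.$$

Consider the two cases of (F1). If $m\le\delta$, then $\phi_y^\circ(\sigma)\ge kz\sigma\ge zm=\phi_{y'}(m)$. If $\sigma\ge1-\delta$, then $\phi_y^\circ(\sigma)\ge y'\ge\phi_{y'}(m)$. So $B\phi_y\ge\phi_{y'}$ by (F3). Mixing adjacent pairs from (F2) gives equality.

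The closed family $\{\phi_y:y\ge z\}$ is therefore invariant under $B$. Hence $\Phi=\phi_y$, where

$$y=1-\delta+\gamma\phi_y(1-\delta).$$

If $\delta\ge1/2$, then $\phi_y(1-\delta)=(1-\delta)z$, so $y=(1-\delta)kz$. If $\delta\le1/2$, then

$$\phi_y(1-\delta)=\frac{(1-2\delta)y+\delta^2z}{1-\delta},$$

so $Dy=(1-\delta)^2+\gamma\delta^2z$. Since $DH=1-2\delta+\delta H$, we obtain $D(H-y)=\delta(H-\delta kz)$. □

The proof shows how the worst case arises. A wrong action destroys the value of a minority of source states. The destroyed mass then becomes the majority in another target state, where it hides more live mass from the agent.

We have $\Phi(1)>0$ and $H^2D-(H-\delta)=\delta(H-1)^2$. For $0<\delta\le1/2$, these give

$$E^+<\gamma H\min\{\delta H,1\}. \tag{11}$$

For example, take $\gamma=0.95$, $\delta=0.05$ and $k=4$. The bound $\delta H^2$ equals 20, the entire range of values. The true worst case is about 9.97.

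The next result covers approximate homomorphisms, such as those that the learning algorithms of [15] return in general.

COROLLARY 1. *For any $k$, every instance of class $\mathcal P_\delta$ satisfies*

$$|\hat Q-Q^*|\le\eta+\gamma H-\gamma\,\frac{(1-\delta-\eta)_+\,(1-\delta-\epsilon)_+}{1-\delta-\gamma(1-2\delta-\epsilon)_+}. \tag{12}$$

*No smaller bound holds for all $k$.*

PROOF. Let $\lambda\in[0,H]$ solve

$$\lambda(1-\delta)=(1-\delta-\eta)_++\gamma\lambda(1-2\delta-\epsilon)_+, \tag{13}$$

and let $\psi(u)=\lambda(u-\delta)_+$. Then $\psi=0$ on $[0,\delta]$ and $\psi^\circ(1-\delta)=\psi(1)$. By (F1) and (F3), $B^\pm\psi\ge\psi$. The operators are monotone, so $\Phi^\pm\ge\psi$. Thus $E^\pm\le H-\psi^\circ(1)$, which is (12).

For optimality, use the sign $+$ and let $k$ be large. By (F2) and (6), $\Phi(\delta)\le\Psi(\delta/k)\le H/k$. Monotonicity and convexity then give

$$\Phi(u)\le H/k+\Phi(1)\,\frac{(u-\delta)_+}{1-\delta}.$$

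Substitute this into $\Phi(1)\le\Psi(1-\delta)$ and compare with (13). We get $\limsup_{k\to\infty}\Phi(1)\le\lambda(1-\delta)$. Hence $\Phi\to\psi$, and $E^+$ tends to the right side of (12). □

At $\delta=0$, the right side of (12) is $H-(1-\eta)/(1-\gamma(1-\epsilon))$, the constant of Lobel and Parr [9]. In general, (13) and $\lambda\le H$ give

$$(1-\gamma)(1-\delta)\lambda\ge1-\delta-\eta-\gamma H(\delta+\epsilon).$$

So (12) is at most $\eta H+\gamma(\delta+\epsilon)H^2$, which in turn is at most the bound of [2] quoted in the introduction.

A mapping may be far from deterministic and still mix source states that mostly agree on what to do. Let $\mathcal A_\delta$ be the set of profiles in which some label has total weight at least $1-\delta$. Corollary 2 of [15] concerns the case $\delta=\eta=\epsilon=0$.

COROLLARY 2. *Let $k\ge2$, $h^+(u)=\max\{u-\delta,u/k\}$ and $h^-(u)=u$. Define $\sigma_0^\pm=1$ and $\sigma_{t+1}^\pm=h^\pm\big((\sigma_t^\pm-\epsilon)_+\big)$. The optimal constants for the class $\mathcal A_\delta$ are*

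$$E^\pm=H-\sum_{t\ge0}\gamma^t(\sigma_t^\pm-\eta)_+.$$

PROOF. Every marked profile has $\sigma\ge h(m)$. Equality occurs for each $m\in[0,1]$: give one label live weight $h(m)$ and dead weight $1-m$, and spread the remaining live weight evenly over the other labels. The function $\Psi\circ h$ is convex, so (F3) and (6) give $\Phi=\Psi\circ h$. Hence $\Psi(\sigma_t)=(\sigma_t-\eta)_++\gamma\Psi(\sigma_{t+1})$, and unrolling gives the sum. □

When $\delta=\eta=0$, both constants equal $\sum_t\gamma^t\min\{t\epsilon,1\}$. For $0<\epsilon<1$ this exceeds the deterministic constant $\sum_t\gamma^t(1-(1-\epsilon)^t)$. Softness can therefore amplify transition errors even when the mixed states all share an optimal action.

### 2.4 Dependence on $K$

On a particular instance, $K$ may be much smaller than $\delta H$. The following lemma is the standard Bellman residual argument (compare [16]), which we include for completeness.

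LEMMA 6. *For an exact soft homomorphism,*

$$0\le\hat Q-Q^*\le\hat Q-Q^{\hat\pi}\le\gamma H\min\{K,1\}.$$

PROOF. Only the last inequality remains to be shown. Let $U(s)=\sum_x f_s(x)V'(x)$ and $d=\max_s(U(s)-V^{\hat\pi}(s))$. Exactness gives

$$\hat Q(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')U(s'),$$

so $\hat Q-Q^{\hat\pi}\le\gamma d$. If $a$ is optimal at a most likely source state of $s$, then $U(s)-\hat Q(s,a)\le K$, by letting $n\to\infty$ in (3). The same inequality holds for the greedy action. Thus $d\le K+\gamma d$, and also $d\le H$. □

When the number of actions is unrestricted, nothing better than the minimum of this bound and ours is possible.

THEOREM 3. *Let $0<\delta\le1/2$ and $\kappa>0$. Over exact instances of class $\mathcal P_\delta$ with $K\le\kappa$ and any number of actions,*

$$\sup(\hat Q-Q^*)=\gamma\min\{H\kappa,\ \delta(H-\delta)/D\}.$$

PROOF. Write $\ell=\delta(H-\delta)/D=H-(1-\delta)^2/D$. Lemma 6 and Corollary 1 give the upper bound.

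For the lower bound, let $k\ge2$ and take source states $x,y_1,\dots,y_k,\top$.

* The state $\top$ is absorbing and pays 1.
* At $y_i$, action $i$ pays 1 and leads to $\top$. The other actions pay 0 and lead to $x$.
* At $x$, every action pays 0. It leads to a uniformly random $y_i$ with probability $\theta=\delta(1-\delta/k)/(1-\delta)$, and otherwise stays at $x$.

The target has states $s$ and $\top$. The state $\top$ is as in the source and maps to itself. Let $f_s(x)=1-\delta$ and $f_s(y_i)=\delta/k$. At $s$, every action pays $\delta/k$, leads to $\top$ with probability $\delta/k$, and otherwise stays. The choice of $\theta$ makes $f$ exact.

Let $d_n$ be the difference between the $n$th value iterates at $\top$ and at $x$. Then $d_{-1}=0$ and $d_n=1+\gamma(1-\theta)d_{n-1}$, so $d_n$ increases to $d_\infty=1/(1-\gamma+\gamma\theta)$. Also $Q_n^+(s)-Q_n^-(s)=1+\gamma d_{n-1}$.

As $k\to\infty$ we have $d_\infty\to(1-\delta)/D$. Therefore

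$$HK=H\delta(1+\gamma d_\infty)\to\ell,\qquad U(s)=H-(1-\delta)d_\infty\to\ell.$$

Moreover $\hat Q(s,a)\ge\gamma U(s)$ and $Q^*(s,a)\le\delta H^2/k\to0$. Multiplying all rewards by $\min\{1,\kappa/K\}$ scales $K$ and the error by that factor, which gives the claimed supremum. □

## 3. TRANSFER POLICIES

We now turn from values to behavior, and assume throughout this section that $f$ is exact. The *loss* of a policy $\pi$ at $s$ is $V^*(s)-V^\pi(s)$.

### 3.1 The Lifted Policy

Sorg and Singh control the loss of $\hat\pi$ through the general bound of [13], which with (3) gives order $\delta H^3$. The exact worst case is as follows.

THEOREM 4. *Let $k\ge3$ and $0<\delta\le1/2$. The supremum of the loss of the lifted policy over exact instances of class $\mathcal P_\delta$ is $\gamma H\min\{\delta H,1\}$.*

PROOF. We have $V^*(s)\le\hat Q(s,\hat\pi(s))$ and $K\le\delta H$, so Lemma 6 gives the upper bound.

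For the lower bound, let $\beta=\min\{\delta,1-\gamma\}$ and $r\in(1-\beta H,1]$. The source has states $x_1,x_2$ and absorbing states $\top,\bot$, which pay 1 and 0 respectively. At $x_i$:

* action $i$ pays 1 and leads to $\top$;
* action 3 pays $r$ and leads to $x_1$ or $x_2$ with probabilities $1-\beta$ and $\beta$;
* every other action pays 0 and leads to $\bot$.

The target has copies of $\top$ and $\bot$, and a state $s$ with $f_s(x_1)=1-\beta$ and $f_s(x_2)=\beta$. Rewards at $s$ are the $f_s$-averages of the source rewards. Action 3 stays at $s$, and the other actions reach $\top$ and $\bot$ with the $f_s$-averaged probabilities. This mapping is exact.

Now $\hat Q(s,3)=r+\gamma H>(1-\beta)H=\max_{a\ne3}\hat Q(s,a)$. So the lifted policy takes action 3 forever and earns $rH$, while action 1 earns $(1-\beta)H$. As $r$ decreases to $1-\beta H$, the difference tends to $\gamma\beta H^2=\gamma H\min\{\delta H,1\}$. □

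### 3.2 A Minimax Optimal Policy

A *transfer rule* is given $M'$, $\pi'$, $f$, $R$ and $\mathcal P$, but not the target's transition function. It outputs a policy for the target, which may depend on the whole history and may therefore learn online. The *voting rule* takes one greedy step with respect to $\hat Q$ and then follows threshold voting from $\omega^+(1)$.

THEOREM 5. *The voting rule has loss at most $E^+$ on every exact instance of class $\mathcal P$. Suppose that $k\ge2$ and that $\mathcal P$ contains all one-entry profiles. Then every deterministic transfer rule has worst-case loss at least $E^+$, and every randomized rule has worst-case loss at least $(1-1/k)E^+$.*

PROOF. By Lemma 3, the voting rule earns at least $\max_a\hat Q(s,a)-E^+\ge V^*(s)-E^+$.

For the lower bounds, take the first instance of Lemma 5. Add to its target a disjoint copy of the source, mapped by the identity. For each action $b$, define $M_b$ by redirecting action $b$ at $s_0$ into this copy, with distribution $\sum_x f_{s_0}(x)T'(x,b,\cdot)$.

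Each $M_b$ gives an exact instance of class $\mathcal P$. In it, $Q^*(s_0,b)=H$, while $Q^*(s_0,a)\le H-E^++\zeta$ for $a\ne b$. The rule receives the same input for every $b$. If its first action at $s_0$ is $b$ with probability $p_b$, its loss in $M_b$ is at least $(1-p_b)(E^+-\zeta)$. Some $p_b$ is at most $1/k$, and for a deterministic rule some $p_b$ is 0. Let $\zeta\to0$. □

By (11), the lifted policy is strictly worse in the worst case for all the parameters of Theorem 4. At $\delta=1-\gamma$, for example, its loss can approach $\gamma H$, while the loss of the voting rule is always below $H/2$.

## 4. DISCUSSION

Theorem 1 reduces a supremum over all pairs of MDPs to an equation for a function on $[0,1]$. Whatever measure of softness is used, sources whose values are only 0 and $H$ already approach the worst case. For fixed $\gamma$ and $\delta\to0$, formula (10) is asymptotic to $\gamma\delta H^2$. The known linear rate is thus correct to first order, and the numerical gain appears when $\delta$ is comparable to $1-\gamma$ or larger.

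Soft homomorphisms are closely tied to partial observability. Beliefs over hidden states satisfy the exact constraints, and $\hat Q$ is then the QMDP approximation [7]. In that setting, besides [16], Song et al. [14] study distillation of a fully observed policy in terms of decodability error, and Bozkurt et al. [4] bound the loss of certainty equivalent policies. Liu and Li [8] relate soft homomorphisms to linear maps of occupancy measures and characterize when an invertible map preserves the optimal value. To our knowledge, the exact worst case has not been determined before for soft mappings.

Several ingredients come from earlier work. The aim of replacing a linear bound with an exact one follows Lobel and Parr [9]. Examples in which one mistake forfeits all future reward are standard [9, 11]. Taking a convex envelope over splittings of a belief, as in (4), goes back to Aumann and Maschler [1] and appears in recursive form in dynamic information design [5]. Voting among hidden states is a heuristic of Simmons and Koenig [12], and a moving threshold serves as a state variable in risk-sensitive control [3]. The waiting action in Theorem 4 exploits a familiar weakness of QMDP; compare the guessing problem of [6]. What is new is the reduction in Lemmas 2–5, in which only states above a threshold vote and the slope of $\Phi$ sets the next threshold, together with the exact values that follow from it.

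Some questions remain open. Theorem 3 lets the number of actions grow, and we do not know the joint dependence on $K$ and $\delta$ for fixed $k$. Theorem 5 leaves a factor of $1-1/k$ for randomized rules. Finally, our constants are optimal over a class of instances, and a particular source task may admit a smaller bound.

## 5. REFERENCES

[1] R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[2] A. M. S. Barreto, D. Precup, and J. Pineau. Practical kernel-based reinforcement learning. arXiv:1407.5358, 2014.

[3] N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 74(3):361–379, 2011.

[4] B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang. Sub-optimality bounds for certainty equivalent policies in partially observed systems. arXiv:2602.02814, 2026.

[5] J. C. Ely. Beeps. *American Economic Review*, 107(1):31–53, 2017.

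[6] M. Krale, W. Koops, S. Junges, T. D. Simão, and N. Jansen. Tighter value-function approximations for POMDPs. arXiv:2502.06523, 2025.

[7] M. L. Littman, A. R. Cassandra, and L. P. Kaelbling. Learning policies for partially observable environments: Scaling up. In *Proceedings of ICML*, 1995.

[8] Y. Liu and S. H. Q. Li. Linear occupancy homomorphisms for discounted Markov decision processes. arXiv:2610.07441, 2026.

[9] S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. In *Reinforcement Learning Conference*, 2024.

[10] B. Ravindran. *An Algebraic Approach to Abstraction in Reinforcement Learning*. PhD thesis, University of Massachusetts Amherst, 2004.

[11] S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. In *Proceedings of AISTATS*, 2010.

[12] R. Simmons and S. Koenig. Probabilistic robot navigation in partially observable environments. In *Proceedings of IJCAI*, 1995.

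[13] S. Singh and R. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16(3):227–233, 1994.

[14] Y. Song, D. Rohatgi, A. Singh, and J. A. Bagnell. To distill or decide? Understanding the algorithmic trade-off in partially observable reinforcement learning. arXiv:2510.03207, 2025.

[15] J. Sorg and S. Singh. Transfer via soft homomorphisms. In *Proceedings of AAMAS*, pages 741–748, 2009.

[16] K. Tan and Z. Xu. From POMDP theory to deep RL with particle filters. arXiv:2610.27575, 2026.
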